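# Long Range Dependence in Wide Factorized Recurrent Networks with Random Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Factorized recurrent networks split their state into independent blocks in order to lengthen their memory. We determine how much dependence this produces at random initialization. We consider bias-free blocks of fixed size $b$, with Gaussian recurrent weights and white Gaussian inputs, and average the norm of their autocorrelation as the number $g$ of blocks grows. For tanh blocks with isotropic inputs, no block size gives Long Range Dependence (LRD) if the ratio of weight scale to input scale is below $1$. Every block size does if the ratio exceeds a variational constant close to $1.66$. Both thresholds are sharp. When the input weights are also Gaussian, the average autocorrelation of tanh blocks is of order $(\log t)^{-b/2}$, and factorized GRUs and LSTMs are LRD as well. A finite tanh network of this kind has summable correlations, but their sum is $\exp(\Theta(g^{2/b}))$ in probability. For $b\ge2$, the results for Gaussian input weights survive conditioning the recurrent matrices on an arbitrarily small spectral radius.

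## Introduction

Belletti, Beutel, Jain and Chi [1] brought the statistical notion of LRD to the analysis of Recurrent Neural Networks (RNNs). They argued that a recurrent matrix of spectral radius below one only allows Short Range Dependence (SRD), meaning summable autocorrelations. As a remedy they proposed redundancy: one large cell is replaced by $g$ small ones, each reading its own part of the input. For the tanh cell this gives

$$h^j_t=\tanh\big(W^jh^j_{t-1}+U^jx^j_t\big)\in\mathbb R^b,\qquad j=1,\dots,g. \tag{1}$$

Their evidence that (1) lengthens memory consists of a one-step information formula and experiments. They left provably LRD architectures to future work on temporal dilations.

We ask how far both parts of this argument can be taken. Can the SRD conclusion hold uniformly in the width? Can factorization alone produce LRD, and at what rate at best?

We answer these questions for random weights and the Gaussian inputs of [1, Proposition 1.4]. Each block in (1) forgets exponentially fast. However, a few blocks have two stable regions between which the input rarely moves them, and these blocks dominate at long lags. The decay rate is set by a competition between how unlikely such weights are and how long they hold the state.

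### Contributions and organization of the paper

Section 1 defines the average autocorrelation $r(t)$ in the limit $g\to\infty$. Throughout, $b$ is fixed, there are no biases, and recurrent weights have variance $s^2/b$.

1. **Sharp thresholds for isotropic inputs:** Section 2 treats tanh blocks with $U=\sigma I$. With $\beta=\sigma^2/s^2$, we prove
$$t^{-\beta/v_\infty-o(1)}\le r(t)\le t^{-\beta/v_b+o(1)},$$
where the constants $v_b$ decrease from $v_1=1$ to $v_\infty\in[0.36,0.364]$. Block size one gives strictly the slowest decay. We find its exact asymptotics and, for $s>\sigma$, a fractional Brownian limit.
2. **Logarithmic decay for Gaussian input weights:** Section 3 proves $r(t)=\Theta((\log t)^{-b/2})$ for tanh blocks, and $\sum_{t<n}r(t)=n^{1-o(1)}$ for GRU and LSTM blocks. For $b\ge2$, a bound on the spectral radius changes neither result.
3. **Memory at finite width:** Section 4 bounds the total correlation of a tanh network with $g$ blocks. It is polynomial in $g$ for isotropic inputs and $\exp(\Theta(g^{2/b}))$ in probability for Gaussian input weights.

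### Related work

Several results establish short memory for a fixed network. Maass and Sontag [2] applied Doeblin's condition to networks with Gaussian noise, as we do in Lemma 1.1. Miller and Hardt [3] studied contractive cells. Zhao et al. [4] proved geometric ergodicity and introduced a fractional filter to restore long memory. Our results are compatible with these, since the width grows before the lag does.

Recent work obtains power laws from dilations in a linearized network [5], from a normalization mechanism [6], and from a coarse-grained model of training [7]. We use unmodified, untrained cells.

The closest mathematical precedent is aggregation. Robinson [8] and Granger [9] obtained LRD by summing linear autoregressions whose random coefficients accumulate at the unit root; see [10] for a survey. Taqqu, Willinger and Sherman [11] summed on/off sources whose durations are assumed to be heavy-tailed. In (1) there is no unit root, and the tail of the durations has to be derived from the weights.

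The idea that rare barriers cause slow relaxation comes from physics. It underlies models of $1/f$ noise [12], trap models [13] and Griffiths phases in modular networks [14]. Stern, Istrate and Mazzucato [15] observed a wide range of timescales in rate networks with heterogeneous self-couplings. Our variational problem is in the spirit of Freidlin and Wentzell [16]. To our knowledge, the thresholds, the optimization over all weight matrices behind them, and the logarithmic law are new.

## 1 DEPENDENCE IN A FACTORIZED NETWORK

This section sets up the model and gives one criterion for forgetting and one for remembering.

### 1.1 The model

The inputs $x^j_t$ are independent $\mathcal N(0,I_b)$ vectors. The blocks are drawn independently, and $W$ has independent $\mathcal N(0,s^2/b)$ entries. We fix $s,\sigma>0$ and consider two ensembles.

- In the **isotropic ensemble**, $U=\sigma I$. Replacing $I$ by an orthogonal matrix gives the same process in law.
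- In the **Gaussian ensemble**, $U$ has independent $\mathcal N(0,\sigma^2/b)$ entries and is independent of $W$.

Given its weights, a block is a Markov chain with kernel $\Pi$, which we run in stationarity. Let $R(t)=\operatorname{Cor}(h_0,h_t)$ be its $b\times b$ correlation matrix. We use the operator norm, so that
$$\|\operatorname{Cov}(h_0,h_t)\|\le\|R(t)\|\le b.$$

**Definition 1.1** *Average autocorrelation: Let*
$$r_g(t)=\frac1g\sum_{j=1}^g\|R^j(t)\|,\qquad r(t)=E\|R(t)\|,$$
*so that $r_g(t)\to r(t)$ almost surely. The wide network is SRD if $\sum_tr(t)<\infty$, and LRD otherwise.*

We write $Q(z)=\Pr(\mathcal N(0,1)\ge z)$ and use $ce^{-(z+1)^2/2}\le Q(z)\le e^{-z^2/2}$ for $z\ge0$. Constants $c,C>0$ may depend on $b,s,\sigma$ and on auxiliary quantities declared fixed. They never depend on the sampled weights, on $t$ or on $g$.

### 1.2 Forgetting and remembering

We say that a block *resets at cost $A$ in $n$ steps* if $\Pi^n(h,\cdot)\ge e^{-A}\nu$ for all $h$, for some probability measure $\nu$.

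**Lemma 1.1** *Resets bound correlations: Such a block has a unique stationary law $\pi$, and*
$$\|R(t)\|\le2b\exp\big(-\tfrac12e^{-A}\lfloor t/n\rfloor\big).$$

**Proof 1.1** By Doeblin's theorem [17], $\pi$ exists and is unique, and $\Pi^t(h,\cdot)$ is within $\gamma=(1-e^{-A})^{\lfloor t/n\rfloor}$ of $\pi$ in total variation. The measure $|\Pi^t(h,\cdot)-\pi|$ has mass at most $2\gamma$ and is dominated by $\Pi^t(h,\cdot)+\pi$. If $\pi f=0$, Cauchy–Schwarz gives
$$|\Pi^tf(h)|^2\le2\gamma\big(\Pi^tf^2(h)+\pi f^2\big).$$
Integrating against $\pi$ shows that every entry of $R(t)$ is at most $2\sqrt\gamma$ in absolute value. ■

A tanh block with invertible $U$ resets at finite cost, since the density of $Wh+Ux$ on the unit ball is bounded below uniformly in $h$. Its stationary law is therefore unique. It is symmetric under $h\mapsto-h$, and hence centered.

Call a block *$T$-persistent at level $c$* if $\|R(t)\|\ge c$ for all $t\le T$.

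**Lemma 1.2** *Two wells give persistence: Consider a tanh block with invertible $U$. Let $\delta\in(0,1)$, let $\ell(h)=v\cdot h$ with $\|v\|_1\le1$, and let $G$ be a set of states. Suppose that*

1. *$\Pi(h,G\cup-G)\ge q$ for every $h$;*
2. *from any $h_0\in G$ and for all $N\ge1$, $\Pr(\min_{0\le t\le N}\ell(h_t)<\delta)\le Np$.*

*There is $c_\delta>0$, depending only on $\delta$, such that if $p/q\le c_\delta$ then the block is $(c_\delta/p)$-persistent at level $\delta^2/2$.*

**Proof 1.2** Let $n=\lceil(pq)^{-1/2}\rceil$. The stationary chain visits $G\cup-G$ during $(-n,0]$ except with probability $e^{-nq}$. Apply the second hypothesis, or its mirror image, from the first such visit. Then $\ell(h_0)\ell(h_t)\ge\delta^2$ except with probability at most
$$e^{-\sqrt{q/p}}+\sqrt{p/q}+p+tp.$$
Since $|\ell|\le1$, a small enough $c_\delta$ gives $E[\ell(h_0)\ell(h_t)]\ge\delta^2/2$. The chain is centered and $\|v\|_2\le1$, so this expectation is at most $\|R(t)\|$. ■

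## 2 SHARP THRESHOLDS FOR ISOTROPIC INPUTS

We now apply the two criteria to the isotropic ensemble, with $\beta=\sigma^2/s^2$.

### 2.1 The cheapest way to erase a block

The input could erase a block in one step by cancelling its recurrent drive. It is cheaper to flip some units first, which weakens the drive, and to flip more at the next step. The following problem records the cost of such a schedule.

For a sequence $m_0,\dots,m_n\in[0,1]$ with $n\ge0$, set $\theta_j=(1-m_{j+1})/2$ for $j<n$, and $\theta_n=1$. For $b\in\{1,2,\dots,\infty\}$ define

$$v_b=\inf_{n,\ m_0=1}\ \sum_{j=0}^n\theta_jd_j,\qquad d_j=m_j^2+\frac{1-m_j^2}{b}. \tag{2}$$

**Lemma 2.1** *Values of the constants: The sequence $v_b$ is nonincreasing and tends to $v_\infty$. Moreover $v_1=1$, $v_2\le7/8$ and $0.36\le v_\infty\le0.364$.*

**Proof 2.1** Each sum in (2) is nonincreasing in $b$ and tends to its value at $b=\infty$, which gives the first claim. For $b=1$ the sum is at least $\theta_n=1$, with equality when $n=0$. The sequences $(1,\frac12)$ and $(1,\frac58,\frac15,0)$ give the two upper bounds.

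For the lower bound, let $u(m)=m^2/2-0.14m^4$. Then $u(m)\le m^2$ and $u(1)=0.36$. By telescoping it suffices to show $u(m)\le m^2(1-y)/2+u(y)$ on $[0,1]^2$, that is,
$$m^2y/2-0.14m^4\le u(y).$$
If $y\le0.56$, the left side is at most $y^2/2.24\le u(y)$. If $y\ge0.56$, it is largest at $m=1$, where the right side exceeds it by
$$y(1-y)\big[0.14(y^{-1}+1+y+y^2)-0.5\big].$$
The tangent at $y=2/3$ gives $y^{-1}+1+y+y^2\ge32/9+y/12\ge3.6$, so the bracket is positive. ■

**Proposition 2.1** *Every weight matrix can be erased: Fix a sequence with $m_0=1$ whose sum in (2) is $S$. Every block with $U=\sigma I$ and Frobenius norm $\|W\|_F=F$ resets in $n+1$ steps at cost*
$$A=\frac{SbF^2}{2\sigma^2}+C(1+F)^{3/2}.$$

**Proof 2.2** Let $f_j(h)=\exp(-\theta_j\|Wh\|^2/2\sigma^2)$. Take a state $h$ and an index $j<n$. Put $\mu=Wh$, and let $e\in\{\pm1\}^b$ be its sign vector, with ties broken arbitrarily.

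Form $y$ by flipping each coordinate of $e$ independently with probability $\theta_j$. Then $Ey=m_{j+1}e$, and
$$E\sum_{i:\,y_i\ne e_i}\mu_i^2=\theta_j\|\mu\|^2,\qquad
E\|Wy\|^2=m_{j+1}^2\|We\|^2+(1-m_{j+1}^2)F^2\le d_{j+1}bF^2.$$
Hence some $y\in\{\pm1\}^b$ satisfies
$$\sum_{i:\,y_i\ne e_i}\mu_i^2+\theta_{j+1}\|Wy\|^2\le\theta_j\|\mu\|^2+\theta_{j+1}d_{j+1}bF^2. \tag{3}$$

Let $K=\sqrt{1+F}$. Since $|\mu_i|\le\sqrt b\,F$, the event that $y_i(\mu_i+\sigma x_i)\ge K$ for all $i$ has probability at least
$$\exp\Big(-\frac1{2\sigma^2}\sum_{i:\,y_i\ne e_i}\mu_i^2-C(1+F)^{3/2}\Big).$$
On this event the next state $h'$ has $\|h'-y\|_\infty\le2e^{-2K}$, so $\|Wh'\|^2\le\|Wy\|^2+C$. Together with (3), this gives
$$\Pi f_{j+1}\ge\exp\Big(-\frac{\theta_{j+1}d_{j+1}bF^2}{2\sigma^2}-C(1+F)^{3/2}\Big)f_j. \tag{4}$$

Also $f_0\ge\exp(-\theta_0d_0bF^2/2\sigma^2)$, because $d_0=1$. Finally, as $\theta_n=1$, the density of $Wh+\sigma x$ on the unit ball is at least $e^{-C(1+F)}f_n(h)$. Let $\nu$ be the image under tanh of the uniform law on that ball. Then
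$$\Pi^{n+1}(h,\cdot)\ge e^{-C(1+F)}\,(\Pi^nf_n)(h)\,\nu,$$
and iterating (4) completes the proof. ■

### 2.2 Blocks that resist erasure

Blocks whose weights are nearly equal match this bound as $b$ grows.

**Proposition 2.2** *Nearly constant matrices are persistent: Fix $\delta\in(0,1/4)$. Suppose $U=\sigma I$ and $|W_{ik}-w/b|\le1/b$ for all $i,k$, and put $\lambda=bw^2/2\sigma^2$. For all large $w$, the block is $T$-persistent at level $\delta^2/2$, with*
$$T=c\exp\big((1-\delta)(v_\infty-\delta)\lambda\big).$$

**Proof 2.3** For $m\in[0,1]$, let $V(m)$ be the infimum of $\sum_j\theta_jm_j^2$ over sequences with $m_0=m$. Set $V(m)=0$ for $m<0$. Only the term $\theta_0m^2$ depends on $m$, so $V$ is nondecreasing and $2$-Lipschitz. We have $V(1)=v_\infty$, and the sequence $(m,0)$ gives $V(m)\le m^2/2$. Furthermore,
$$V(m)\le\tfrac12m^2(1-m')+V(m')\qquad(0\le m\le1,\ m'\le1). \tag{5}$$
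This follows by prepending $m$ to a sequence when $m'\ge0$, and from $V(m)\le m^2/2$ otherwise.

Let $\ell(h)$ be the mean of the coordinates of $h$. Each coordinate of $Wh$ is within $1$ of $w\ell(h)$. Put $K=\sqrt w$ and $G=\{\ell\ge\tanh K\}$. If $\ell(h)\ge0$ and all $\sigma x_i\ge K+1$, the next state is in $G$. By symmetry, the first hypothesis of Lemma 1.2 holds with $q=e^{-O(w)}$.

For the second hypothesis, define
$$Z(h)=\exp\big((1-\delta)\lambda\,[v_\infty-V(\ell(h))]\big).$$
Suppose $m=\ell(h)\ge\delta$. The probability that exactly $k$ of the next preactivations are below $K$ is at most
$$2^b\exp\Big(-\frac{k(wm-K-1)^2}{2\sigma^2}\Big)=\exp\big(-\lambda m^2k/b+O(w^{3/2})\big).$$
On that event $\ell(h')\ge1-2k/b-2e^{-2K}$.

For large $w$, the case $k=0$ gives $Z(h')\le2$. For $k\ge1$, (5) with $m'=1-2k/b$ gives
$$Z(h')\le2Z(h)\exp\big((1-\delta)\lambda m^2k/b\big).$$
The cases $k\ge1$ therefore contribute at most $2bZ(h)\exp(-\delta^3\lambda/b+O(w^{3/2}))$ to $\Pi Z(h)$. Hence $\Pi Z\le Z+2$ on $\{\ell\ge\delta\}$ for large $w$.

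Start in $G$, where $Z\le2$, and let $\tau$ be the first time at which $\ell<\delta$. Optional stopping gives $EZ(h_{N\wedge\tau})\le4N$. At time $\tau$ we have $Z\ge e^{(1-\delta)(v_\infty-\delta)\lambda}$. By Markov's inequality, the second hypothesis holds with $p=4e^{-(1-\delta)(v_\infty-\delta)\lambda}$. Since $p/q\to0$, Lemma 1.2 applies. ■

**Theorem 2.1** *Power law bounds: For tanh blocks of any fixed size $b$ in the isotropic ensemble,*
$$t^{-\beta/v_\infty-o(1)}\le r(t)\le t^{-\beta/v_b+o(1)}\qquad(t\to\infty).$$

**Proof 2.4** The variable $bF^2/s^2$ is chi-squared with $b^2$ degrees of freedom. The cost in Proposition 2.1 therefore satisfies
$$\Pr(A>L)\le e^{-(\beta/S-o(1))L}. \tag{6}$$
Take $L=\log t-2\log\log t$. Lemma 1.1 gives
$$r(t)\le b\Pr(A>L)+2be^{-c\log^2t}\le t^{-\beta/S+o(1)}.$$
Letting $S$ approach $v_b$ proves the upper bound.

The matrices in Proposition 2.2 form a box of fixed volume on which $F\le w+1$. Its probability is at least $e^{-bw^2/2s^2-O(w)}=e^{-\beta\lambda-O(w)}$. Choosing $w$ as a function of $T$ gives
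$$\Pr\big(T\text{-persistent at level }\delta^2/2\big)\ge T^{-\beta/((1-\delta)(v_\infty-\delta))-o(1)}. \tag{7}$$
Take $T=t$. Since $\delta$ can be arbitrarily small, the lower bound follows. ■

### 2.3 Diagonal networks

For blocks of size one the asymptotics can be computed exactly.

**Theorem 2.2** *Exact decay and fractional Brownian limit: For tanh blocks with $b=1$ in the isotropic ensemble,*
$$r(t)\sim\frac{\Gamma(1+\beta)}{\sqrt\beta}\,e^{-1/(2s^2)}\,(\pi\log t)^{(\beta-1)/2}\,t^{-\beta}.$$
*For almost every sequence of weights, the readout $g^{-1/2}\sum_jh^j_t$ converges as $g\to\infty$ to a stationary Gaussian process. If $s>\sigma$, the normalized partial sums of that process converge to fractional Brownian motion with Hurst exponent $1-\sigma^2/(2s^2)$. Both limits hold for finite-dimensional distributions.*

**Proof 2.5** Write $w$ for the weight, $\alpha=Q(|w|/\sigma)$, and $\phi$ for the $\mathcal N(0,\sigma^2)$ density. The next preactivation always has density at least $\phi(|a|+|w|)$ at $a$. This function has mass $2\alpha$, so Lemma 1.1 gives
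$$|R(t)|\le2e^{-\alpha t}. \tag{8}$$
Changing the sign of $w$ multiplies $R(t)$ by $(-1)^t$. We therefore study $a_{t+1}=w\tanh a_t+\sigma x_{t+1}$ as $w\to+\infty$.

*The switching probability.* Let $K=2\log w$, and call a time *settled* if $|a_t|\ge K$. From any state, with probability $1-o(1)$, the next value has modulus at least $w^{-1/2}$, and the following one is settled and has the same sign. In particular, a given time is settled with stationary probability $1-o(1)$.

Let $\psi(a)$ be the probability that the first settled value, starting from $a$ and counting time zero, is negative. From a positive settled value, the next preactivation has mean $\mu=w-O(w^{-3})$. The next settled value is then negative with probability
$$\int\phi(a-\mu)\psi(a)\,da=\frac{\phi(\mu)}w\int\exp\Big(\frac{\mu y}{w\sigma^2}-\frac{y^2}{2w^2\sigma^2}\Big)\psi(y/w)\,dy. \tag{9}$$
From $a=y/w$ with $y$ fixed, the next value is $y+o(1)+\sigma x$. Hence $\psi(y/w)\to Q(y/\sigma)$.

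We next dominate the integrand on the right of (9). It is at most $Ce^{y/2\sigma^2}$ for $y\le2$, and it vanishes for $y\ge wK$. For $2<y<wK$, put
$$z=w\tanh(y/w)\ge\tfrac34\min(y,w)\ge1.$$
If the next two noise terms exceed $-z/2$ and $-w/6$, the next two values exceed $1/2$ and $w/6\ge K$. Thus $\psi(y/w)\le2Q(z/6\sigma)\le2e^{-cy^{3/2}}$, where we used $y\le w^{4/3}$.

By dominated convergence, the integral on the right of (9) tends to
$$\int e^{y/\sigma^2}Q(y/\sigma)\,dy=\sigma^2\kappa,\qquad\kappa=e^{1/(2\sigma^2)}.$$
Since $\phi(\mu)\sim\phi(w)$ and $\alpha\sim\sigma^2\phi(w)/w$, the probability (9) is $(1+o(1))\kappa\alpha$, uniformly over positive settled starting values. Negative ones are symmetric.

*The correlation of one block.* Let $\alpha t\to u\in(0,\infty)$. The sign changes between successive settled times can be bounded above and below by i.i.d. Bernoulli sequences with parameters $(1\pm o(1))\kappa\alpha$. The number of settled times in $(0,t]$ is $(1-o(1))t$ in probability. The number of sign changes therefore converges in law to a Poisson variable of mean $\kappa u$. Times $0$ and $t$ are settled with probability $1-o(1)$, so both $E[h_0h_t]$ and $R(t)$ tend to $e^{-2\kappa u}$.

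*Averaging over the weight.* As $u\to0$, the Gaussian tail asymptotics give
$$\Delta(u):=\Pr(\alpha\le u)=2Q\big(\sqrt\beta\,Q^{-1}(u)\big)\sim\frac2{\sqrt\beta}\,u^\beta\big(4\pi\log(1/u)\big)^{(\beta-1)/2}.$$
Thus $\Delta(u/t)/\Delta(1/t)\to u^\beta$. By Potter's bound [18], this ratio is at most $Cu^{\beta+1}$ for $u\ge1$ and large $t$. With (8), it follows that very small and very large values of $\alpha t$ contribute negligibly. Hence
$$\frac{r(t)}{\Delta(1/t)}\to\int_0^\infty e^{-2\kappa u}\beta u^{\beta-1}\,du=\Gamma(1+\beta)(2\kappa)^{-\beta},$$
which is the stated formula.

*The readout.* Let $\gamma(t)$ be $E[h_0h_t]$ averaged over $w$. It vanishes for odd $t$, and the same computation gives $\gamma(t)\sim r(t)$ for even $t$. The blocks are independent, centered and bounded. The strong law and Lindeberg's theorem therefore give a Gaussian limit with covariance $\gamma$.

If $\beta<1$, the sum of $n$ consecutive terms of this limit has variance
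$$\sum_{|t|<n}(n-|t|)\gamma(t)\sim\frac{n^2r(n)}{(1-\beta)(2-\beta)},$$
which is regularly varying of index $2-\beta$. By stationarity, the covariances of the normalized partial sums converge to those of fractional Brownian motion with exponent $1-\beta/2$. The process is Gaussian, so this proves the claim. ■

Lemma 2.1 and Theorems 2.1 and 2.2 together give the following phases.

**Corollary 2.1** *How far factorization goes: For tanh blocks in the isotropic ensemble:*

1. *If $s/\sigma<1$, the wide network is SRD for every block size.*
2. *If $1\le s/\sigma<v_\infty^{-1/2}$, it is LRD for $b=1$ and SRD for all sufficiently large $b$.*
3. *If $s/\sigma>v_\infty^{-1/2}$, it is LRD for every block size.*

*Here $1.657\le v_\infty^{-1/2}\le1.667$. For every $b\ge2$ we have $r(t)\le t^{-8\beta/7+o(1)}$, so $b=1$ gives strictly the slowest decay.*

## 3 GAUSSIAN INPUT WEIGHTS

In the previous section a long memory required large recurrent weights, which are exponentially unlikely. With random input weights a unit can instead be nearly insensitive to the input, which is only polynomially unlikely.

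For $b\ge2$ and a fixed $\rho>0$, we also consider the **conditioned ensemble**. It is the Gaussian ensemble with every recurrent matrix conditioned to have spectral radius below $\rho$. All its matrices have full rank almost surely. We use the nilpotent matrices
$$N_a=\begin{pmatrix}a&1/2\\-2a^2&-a\end{pmatrix}\oplus0_{b-2}. \tag{10}$$
By continuity of the spectral radius, every neighborhood of $N_a$ has positive conditioned probability.

### 3.1 Analysis of tanh blocks

**Proposition 3.1** *The weakest input row controls the reset cost: In the Gaussian and conditioned ensembles, a tanh block resets in two steps at a random cost $A$ with $\Pr(A>L)\le CL^{-b/2}$.*

**Proof 3.1** Write the rows of $U$ as $\varepsilon_i\hat U_i$ with $\|\hat U_i\|=1$. Put
$$\varepsilon=\min_i\varepsilon_i,\qquad B=\|\hat U^{-1}\|\ge1,\qquad K=1+\log B,\qquad\omega=\max_i\|W_i\|_1.$$
There is a unit vector $v$ with $|\hat U_i\cdot v|\ge c_b$ for all $i$, where $c_b>0$ depends only on $b$. Indeed, for small $c_b$, a uniform direction violates each inequality with probability below $1/b$. Let $y_i$ be the sign of $\hat U_i\cdot v$, and let $D=(1+(\omega+K)/\varepsilon)/c_b$.

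With probability at least $ce^{-(D+1)^2/2}$, the first input is within distance $1$ of $Dv$. Then $y_i(Ux)_i\ge\omega+K$ for all $i$. Whatever the initial state, the new state $h$ satisfies $\|h-y\|_\infty\le2e^{-2K}\le1/B$.

The second preactivation is $Wy+U(x+d)$, where $d=U^{-1}W(h-y)$ has norm at most $\sqrt b\,\omega/\varepsilon$. On the unit ball, $x+d$ has density at least $ce^{-(\|d\|+1)^2/2}$. The vector $y$ does not depend on the initial state, so the block resets at cost
$$A=C\big(1+(\omega+K)^2/\varepsilon^2\big).$$

The row lengths are independent of $(W,\hat U)$, and $\Pr(\varepsilon\le u)\le Cu^b$. For large $L$ this gives
$$\Pr(A>L)\le CL^{-b/2}\,E(\omega+K)^b.$$

It remains to check that this moment is finite. The variable $\omega$ has Gaussian tails, also after conditioning. For $b=1$ we have $B=1$. For $b\ge2$ we have $B^2\le\sum_i\delta_i^{-2}$, where $\delta_i$ is the distance from $\hat U_i$ to the span of the other rows. Each $\delta_i$ is distributed as the modulus of one coordinate of a uniform unit vector. Hence $\Pr(B>u)\le C/u$, and $K$ has moments of all orders. ■

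**Theorem 3.1** *Logarithmic decay: For tanh blocks of fixed size $b$ in the Gaussian or conditioned ensemble, and for all large $t$,*
$$c(\log t)^{-b/2}\le r(t)\le C(\log t)^{-b/2}.$$

**Proof 3.2** Lemma 1.1 gives $r(t)\le b\Pr(A>\frac12\log t)+2be^{-c\sqrt t}$. Proposition 3.1 then yields the upper bound.

For the lower bound, consider the weights satisfying
$$W_{11}>7,\qquad\sum_{k\ne1}|W_{1k}|<2,\qquad\varepsilon_1\le(\log T)^{-1/2}.$$
The conditions on $W$ have positive probability. In the conditioned ensemble this is because they hold near $N_8$. The whole event thus has probability at least $c(\log T)^{-b/2}$.

Let $\ell(h)$ be the first coordinate of $h$, and let $G=\{\ell\ge3/4\}$. Note that $\tanh1>3/4$. From any state, the first unit's preactivation has modulus at least $1$ with probability at least $q=Q(1/\varepsilon_1)$. From $G$, it stays above $1$ unless $|(Ux)_1|>2$. This has probability $p=2Q(2/\varepsilon_1)\le2T^{-2}$.

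Since $p/q\to0$ as $\varepsilon_1\to0$, Lemma 1.2 with $\delta=3/4$ gives, for large $T$,
$$\Pr\big(T\text{-persistent at level }1/4\big)\ge c(\log T)^{-b/2}. \tag{11}$$
Take $T=t$. ■

### 3.2 Analysis of GRU and LSTM blocks

We use the standard cells without biases:
$$\begin{aligned}
\text{GRU:}\quad&h_t=(1-u_t)\odot h_{t-1}+u_t\odot\tanh\big(W(o_t\odot h_{t-1})+Ux_t\big),\\
\text{LSTM:}\quad&c_t=f_t\odot c_{t-1}+i_t\odot\tanh(Wh_{t-1}+Ux_t),\qquad h_t=o_t\odot\tanh c_t.
\end{aligned}$$
Each gate is a sigmoid of $W'h_{t-1}+U'x_t$, with its own independent copy $(W',U')$ of $(W,U)$.

Both chains are Feller. The GRU has a compact state space, and the LSTM satisfies $E[\|c_t\|_1\mid\text{past}]\le\theta\|c_{t-1}\|_1+b$ for some $\theta<1$ depending on its weights. Stationary laws therefore exist [17]. We allow any measurable choice of one for each set of weights, and count correlations with a constant as zero.

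The gates break the symmetry $h\mapsto-h$. We must now also show that both wells carry enough stationary mass.

**Theorem 3.2** *Wide gated networks are LRD: For GRU or LSTM blocks of fixed size $b$ in the Gaussian or conditioned ensemble,*
$$\sum_{t<n}r(t)=n^{1-o(1)}.$$

**Proof 3.3** The upper bound follows from $r\le b$. For the lower bound, fix a sufficiently small $\eta>0$ and let $n$ be large.

For the GRU, let $z_t$ be the first coordinate of $h_t$ and put $\chi(z)=z$. For the LSTM, let $z_t$ be the first coordinate of $c_t$ and put $\chi=\tanh$. In both cases
$$z_t=f\,z_{t-1}+i\,\tanh\big(a\,o\,\chi(z_{t-1})+e_t+\varepsilon\xi_t\big). \tag{12}$$
Here $a=W_{11}$, $|e_t|\le\sum_{k\ne1}|W_{1k}|$, and $\varepsilon\xi_t=(Ux_t)_1$, where $\varepsilon$ is the length of the first row of $U$. The numbers $f,i,o$ are gates of the first unit, with $(f,i)=(1-u,u)$ for the GRU. They are evaluated at time $t$, except that the LSTM uses $o$ from time $t-1$.

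*The weights.* Put $D=a\chi(1)/2$ and $\Lambda=D^2/2\varepsilon^2$. Consider the event that:

- $\eta^{-2}<a<2\eta^{-2}$ and $\sum_{k\ne1}|W_{1k}|<1$;
- $(1+20\eta)\log n\le\Lambda\le2\log n$;
- the first rows of every gate's matrices satisfy $\|W'_1\|_1\le\eta$ and $\|U'_1\|_2\le\eta\varepsilon/3D$.

This event has probability at least $(\log n)^{-C}$. In the conditioned ensemble, take $W$ near a matrix (10) and each $W'$ near zero. We now work with such weights.

Call step $t$ *regular* if $\|x_t\|\le3D/\varepsilon$. A step is irregular with probability at most $e^{-\Lambda}$. At a regular step, all gates of the first unit lie in $[(1-\eta)/2,(1+\eta)/2]$. Call a step *saturating* if the argument of tanh in (12) is at least $\eta D-1$. As $\eta$ is small, the tanh is then at least $1-\eta$.

Let $G_t$ be the event that step $t$ is regular and $z_t\ge1-4\eta$. On $G_t$, the first unit's output $h_{t,1}$ is at least $1/4$.

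*Staying in the well.* Suppose $G_{t-1}$ holds, step $t$ is regular, and $\varepsilon\xi_t\ge-(1-6\eta)D$. Concavity of $\chi$ on $[0,\infty)$ gives $ao\chi(z_{t-1})\ge(1-5\eta)D$, so the step is saturating. Thus $z_t\ge(1-\eta)(2-5\eta)/2\ge1-4\eta$. The conditional probability of leaving the well in one step is therefore at most
$$p=2e^{-(1-12\eta)\Lambda}=o(1/n).$$

*Entering the well.* For both cells, $E[|z_t|\mid\text{past}]\le\frac23|z_{t-1}|+1$. Hence $E|z_0|\le3$ in stationarity, and $|z_0|\le6$ with probability at least $1/2$. From such a state consider three phases, with a suitable $k=O(\log(1/\eta))$.

1. Take $k$ regular steps. Each gives $|z_t|\le(1+\eta)(|z_{t-1}|+1)/2$, so afterwards $|z|\le1+4\eta$.
2. Take one regular step with $\varepsilon\xi\ge(1+7\eta)D$. Since $ao\chi(z)\ge-(1+6\eta)D$, it is saturating. It yields $z\ge[(1-\eta)^2-(1+\eta)(1+4\eta)]/2\ge-4\eta$.
3. Take $k$ regular steps with $\varepsilon\xi\ge8\eta D$. While $z\ge-4\eta$ we have $ao\chi(z)\ge-7\eta D$, so they are saturating. The first makes $z$ positive. The others give $z_t\ge(1-\eta)(z_{t-1}+1-\eta)/2$, a recursion whose fixed point is at least $1-3\eta$.

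After these $N=2k+1$ steps, $G_N$ holds. The three phases have probability at least
$$\exp\big(-[(1+7\eta)^2+64k\eta^2]\Lambda-O(\sqrt\Lambda)\big)\ge q:=e^{-(1+C_0\eta)\Lambda},$$
where $C_0$ is an absolute constant.

*The mass of the well.* Let $\mu=\Pr(G_0)$. Stationarity gives
$$\mu=\Pr(G_N)\ge\mu(1-Np)+(\tfrac12-\mu)q.$$
Hence $\mu\ge q/(2Np+2q)\ge n^{-C_1\eta}$ for an absolute constant $C_1$. The argument used only bounds on the gates and on $|e_t|$, so it applies equally to $-z$.

It follows that $S_n=\sum_{t=1}^nh_{t,1}$ satisfies each of $S_n\ge n/4$ and $S_n\le-n/4$ with probability at least $n^{-C_1\eta}/2$. On one of these events, $S_n$ is at distance at least $n/4$ from its mean. Therefore
$$\frac{n^{2-C_1\eta}}{32}\le\operatorname{Var}S_n\le2n\sum_{t<n}\|R(t)\|.$$
Averaging over the weights gives $\sum_{t<n}r(t)\ge n^{1-C_1\eta-o(1)}$, and $\eta$ can be arbitrarily small. ■

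## 4 MEMORY AT FINITE WIDTH

The previous sections let the number of blocks tend to infinity. The limit also describes finite networks over a growing range of lags. Indeed $\operatorname{Var}r_g(t)\le b\,r(t)/g$, so $r_g(t)/r(t)\to1$ in probability whenever $g\,r(t)\to\infty$.

Let $H_t=(h^1_t,\dots,h^g_t)$ be the whole state. The definition of SRD in [1] asks for a finite bound on
$$M_g=\sum_{t\ge0}\|\operatorname{Cor}(H_0,H_t)\|=\sum_{t\ge0}\max_j\|R^j(t)\|,$$
where the equality holds because the blocks are independent.

**Theorem 4.1** *Growth of the total correlation: Consider tanh blocks of fixed size $b$, and fix $\eta>0$.*

1. *In the isotropic ensemble, $g^{v_\infty/\beta-\eta}\le M_g\le g^{v_b/\beta+\eta}$ with probability tending to one. For $b=1$, $\log M_g/\log g\to s^2/\sigma^2$ in probability.*
2. *In the Gaussian and conditioned ensembles, there are $c,C>0$ such that, for all large $g$, with probability at least $1-\eta$,*
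$$\exp(c\,g^{2/b})\le M_g\le\exp(C\,g^{2/b}).$$

**Proof 4.1** Let $A_j$ be the reset cost of block $j$. Lemma 1.1 gives $M_g\le C\exp(\max_jA_j)$. The upper bounds follow from a union bound with (6) or with Proposition 3.1.

A single block that is $T$-persistent at level $c$ gives $M_g\ge cT$. If a block has this property with probability $p_T$, then none has it with probability at most $e^{-gp_T}$. The lower bounds follow from (7) and (11).

For $b=1$ in the isotropic ensemble, Proof 2.5 shows that a block with small $\alpha$ has $|R(t)|\ge c$ for $1\le\alpha t\le2$. Thus $M_g\ge c/\min_j\alpha_j$ with probability tending to one. The asymptotics of $\Delta$ give $\min_j\alpha_j=g^{-1/\beta+o(1)}$ in probability, which matches the upper bound since $v_1=1$. ■

For example, a typical conditioned network with blocks of size two has total correlation $e^{\Theta(g)}$. Yet its matrices have full rank, its state has constant variance, and its recurrent matrix has spectral radius below $\rho$. Under Gaussian inputs, these hypotheses of [1] therefore imply no bound on $M_g$ that is subexponential in the width.

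## Conclusion

At random initialization, factorization alone can produce LRD in the wide limit. For tanh blocks with isotropic inputs, the slowest decay is attained by diagonal networks, and two sharp thresholds separate the regimes in which no block size, only small block sizes, or all block sizes are LRD. With Gaussian input weights, tanh, GRU and LSTM blocks all give LRD, and for $b\ge2$ a small spectral radius does not prevent it.

These results concern untrained cells without biases, driven by white Gaussian inputs. The memory is carried by rare blocks, so the constants in the lower bounds can be very small. We have not determined the exact exponent for $2\le b<\infty$ in the isotropic ensemble, the behavior of those block sizes at $s/\sigma=v_\infty^{-1/2}$, or the precise decay of $r(t)$ for gated cells.

## References

[1] F. Belletti, A. Beutel, S. Jain, and E. H. Chi, "Factorized recurrent neural architectures for longer range dependence," in *AISTATS*, 2018.

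[2] W. Maass and E. D. Sontag, "A precise characterization of the class of languages recognized by neural nets under Gaussian and other common noise distributions," in *Advances in Neural Information Processing Systems 11*, 1998.

[3] J. Miller and M. Hardt, "Stable recurrent models," in *ICLR*, 2019.

[4] J. Zhao, F. Huang, J. Lv, Y. Duan, Z. Qin, G. Li, and G. Tian, "Do RNN and LSTM have long memory?" in *ICML*, 2020.

[5] A. B. Ayub, A. M. Aboussalah, and M. Hibat-Allah, "Geometry-induced long-range correlations in recurrent neural network quantum states," *arXiv:2604.08661*, 2026.

[6] K. McClain, S. Rawat, M. Morrell, S. Martiniani, D. J. Heeger, and F. Morone, "A minimal mechanism to generate long timescales without fine tuning," *arXiv:2608.21586*, 2026.

[7] L. Livi, "Anti-collapse dynamics and the emergence of multi-time-scale learning in recurrent neural networks," *arXiv:2606.29519*, 2026.

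[8] P. M. Robinson, "Statistical inference for a random coefficient autoregressive model," *Scandinavian Journal of Statistics*, vol. 5, 1978.

[9] C. W. J. Granger, "Long memory relationships and the aggregation of dynamic models," *Journal of Econometrics*, vol. 14, 1980.

[10] R. Leipus, A. Philippe, D. Puplinskaitė, and D. Surgailis, "Aggregation and long memory: recent developments," *arXiv:1306.3301*, 2013.

[11] M. S. Taqqu, W. Willinger, and R. Sherman, "Proof of a fundamental result in self-similar traffic modeling," *Computer Communication Review*, vol. 27, 1997.

[12] P. Dutta and P. M. Horn, "Low-frequency fluctuations in solids: 1/f noise," *Reviews of Modern Physics*, vol. 53, 1981.

[13] J.-P. Bouchaud, "Weak ergodicity breaking and aging in disordered systems," *Journal de Physique I*, vol. 2, 1992.

[14] P. Moretti and M. A. Muñoz, "Griffiths phases and the stretching of criticality in brain networks," *Nature Communications*, vol. 4, 2013.

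[15] M. Stern, N. Istrate, and L. Mazzucato, "A reservoir of timescales emerges in recurrent circuits with heterogeneous neural assemblies," *eLife*, vol. 12, 2023.

[16] M. I. Freidlin and A. D. Wentzell, *Random Perturbations of Dynamical Systems*, 3rd ed. Springer, 2012.

[17] S. Meyn and R. L. Tweedie, *Markov Chains and Stochastic Stability*, 2nd ed. Cambridge University Press, 2009.

[18] N. H. Bingham, C. M. Goldie, and J. L. Teugels, *Regular Variation*. Cambridge University Press, 1987.
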